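# Achieving the Exact Logarithmic Sample Complexity of Low-Bias Equilibrium Learning in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noisy payoff samples are needed to learn an equilibrium of a zero-sum matrix game with bias at most $\varepsilon$, meaning that the expected output is an $\varepsilon$-equilibrium. The best previous instance-dependent bound is $\tilde O(1/\varepsilon)$. We propose a *draft-test-repair learner* that meets the bias requirement on every game. On every game with a unique equilibrium, it uses $(T^*+o(1))\log(1/\varepsilon)$ samples in expectation, and we prove that no learner has a smaller constant. The constant $T^*$ is the value of an optimal transport problem between the two equilibrium strategies. It can be arbitrarily smaller than the cost of certifying their supports. We also show that the setting cannot be widened. With several equilibria the sample complexity is $\tilde\Theta(1/\varepsilon^2)$, and in general-sum games no number of samples guarantees small bias.

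## 1 Introduction

Computing an equilibrium from simulated play is a basic problem in multi-agent learning. A learner faces a zero-sum matrix game with unknown payoffs. It samples entries of the matrix, observes noisy values, and eventually recommends a strategy for each player. With a single column, this is best-arm identification. With more columns, the answer is typically a mixed strategy that varies continuously with the unknown matrix.

This paper concerns the *bias* of the recommendation: its expectation over the samples must have duality gap at most $\varepsilon$. This is the relevant guarantee against an opponent who knows the true game and the learning algorithm but does not see the learner's samples. To such an opponent, sampling noise is just part of the learner's private randomization.

Solving the empirical game achieves bias $\varepsilon$ with $O(1/\varepsilon^2)$ samples. Jiang and Zhang [12] recently improved this to $\tilde O(1/\varepsilon)$, with game-dependent constants, following a similar result of Jiang and Ye [11] for constrained Markov decision processes. Their method first identifies the support of an equilibrium and then repeatedly re-solves a linear program on that support.

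This is still far from what is known for best-arm identification, where the sample complexity is logarithmic in the error level and the optimal constant has been determined [8, 1]. Those results rest on testing among finitely many answers. With $O(\log(1/\varepsilon))$ samples, however, the payoffs are known only to within about $1/\sqrt{\log(1/\varepsilon)}$, whereas the mixing probabilities must be right to within $O(\varepsilon)$ on average.

Two questions therefore remain. What is the true dependence on $\varepsilon$ when the equilibrium is mixed, and which property of the game determines the constant?

### Our contributions

We answer both questions. Call an action *indispensable* if deleting it changes the value of the game. Let $T(\{i,j\})\log(1/\varepsilon)$ be the number of samples needed to certify, at error level $\varepsilon$, that row $i$ and column $j$ are both indispensable.

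**Theorem** (Informal version of Theorems 1 and 2). *Suppose the game has a unique equilibrium $(x^*,y^*)$. Among learners that have bias at most $\varepsilon$ on all games, the optimal expected number of samples on this game is $(T^*+o(1))\log(1/\varepsilon)$, where*
$$T^*=\min_{\gamma\text{ a coupling of }x^*,\,y^*}\ \sum_{i,j}\gamma_{ij}\,T(\{i,j\}).$$
*A single learner attains this on all such games, without knowing any of their parameters.*

The formula reflects how the optimal learner works. It draws one row and one column from a rough estimate of the equilibrium and certifies only those two actions. On a small fraction of runs, it performs an expensive repair that cancels the bias of all other runs. Actions that are rarely played are therefore rarely paid for. In Example 1, $T^*=O(1/u)$ for a small parameter $u$, while the constant for certifying the whole support is $\Omega(1/u^2)$.

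We also determine the optimal constant when the output must in addition converge to $(x^*,y^*)$ in probability. The rate remains logarithmic.

Our second result shows that uniqueness is exactly the condition for a logarithmic rate.

**Theorem** (Informal version of Theorem 3). *If the game has several equilibria, every learner that has bias at most $\varepsilon$ on all games needs $\Omega(1/\varepsilon^2)$ samples on it.*

These results are statistical and asymptotic in $\varepsilon$. We do not claim that the learner runs in polynomial time, and we do not optimize its lower-order terms.

### Other related work

Instance-dependent bounds for finding an equilibrium with high probability are given in [16] for two-column games and in [17] for pure equilibria. That criterion concerns the realized output and differs from ours. Our lower bound adapts the pathwise change of measure of Degenne and Koolen [6] for problems with several correct answers. Their learner may always choose the cheapest answer, whereas ours must produce answers with prescribed frequencies.

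The repair rule is the maximal coupling used in speculative sampling [15, 4]. We implement it with Bernoulli factories [14, 20], specifically Huber's linear factory [10], the positive-polynomial method of Mossel and Peres [19], and a rejection step as in the Bernoulli race [7]. Multilevel randomization [2] also removes bias from estimated optimizers, but its output need not be a probability vector.

### Paper organization

Section 2 defines the problem and Section 3 constructs the learner. Section 4 states the results. The upper and lower bounds are proved in Sections 5 and 6, and Section 7 concludes. The appendices contain the remaining proofs.

## 2 Problem setup

Fix a closed set $\mathcal X\subseteq[0,1]$ containing $0$ and $1$. The choice $\mathcal X=\{0,1\}$ gives Bernoulli payoffs, and $\mathcal X=[0,1]$ gives arbitrary bounded payoffs. The game has $m$ rows, $n$ columns and $d=mn$ entries. An *instance* $\nu=(\nu_e)$ assigns a distribution on $\mathcal X$ to each entry $e$. Its matrix of means is $M(\nu)$.

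The row player maximizes. For $G\in[0,1]^{m\times n}$, let $v(G)$ be the value of the game. An *action* is a row or a column. We treat a pair of mixed strategies $z=(x,y)$ as one vector indexed by actions, and define
$$\operatorname{Gap}_G(z)=\max_i\,(Gy)_i-\min_j\,(x^\top G)_j .$$
An equilibrium is a pair with gap zero. The gap lies in $[0,1]$. It is convex and $1$-Lipschitz in $z$ for the $\ell_1$ norm, and $2$-Lipschitz in $G$ for the maximum norm $\|\cdot\|$. It also satisfies
$$\operatorname{Gap}_G(z)\ \ge\ v(G)-\min_j\,(x^\top G)_j, \tag{1}$$
and the symmetric inequality for $y$.

A learner adaptively chooses entries and receives independent samples from them. It may randomize. After $\tau$ samples it stops and outputs a pair of mixed strategies $\hat z=(\hat x,\hat y)$.

**Definition 1.** A learner is *$\varepsilon$-correct* if, on every instance $\lambda$, it stops almost surely and $\operatorname{Gap}_{M(\lambda)}(\mathbb E_\lambda[\hat z])\le\varepsilon$.

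Our goal is to minimize $\mathbb E_\nu[\tau]$ over $\varepsilon$-correct learners, for fixed $\nu$ and $\varepsilon\to0$.

**Action gaps.** Let $\Delta_a(G)$ be the absolute change in value when action $a$ is deleted. If $a$ is its player's only action, set $\Delta_a(G)=1$. For all $G,G'$ and every equilibrium $z$ of $G$,
$$|\Delta_a(G)-\Delta_a(G')|\le2\|G-G'\|,\qquad z_a\ge\Delta_a(G). \tag{2}$$
The first inequality holds because the value is $1$-Lipschitz. The second holds because moving the mass $z_a$ to another action changes each payoff by at most $z_a$.

**Additional notation.** Let $B(c,\rho)=\{G:\|G-c\|\le\rho\}$. A *bit* of an entry is a Bernoulli$(U)$ variable, where $U$ is a sample of that entry. Its law depends only on the entry's mean.

We write $W$ for the Wasserstein-1 distance on $[0,1]$. It is at most the Kolmogorov distance. By the Dvoretzky–Kiefer–Wolfowitz inequality [18], the empirical law of $k$ samples is therefore within $W$-distance $\rho$ of the true law with probability at least $1-2\exp(-2k\rho^2)$.

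## 3 Draft-Test-Repair Learner

We first state our assumptions and define the constants that govern the sample complexity. We then describe three subroutines and assemble them.

### 3.1 Characteristic times

The following assumptions concern only the instance $\nu$ on which samples are counted. Correctness is always required on all instances.

**Assumption 1** (Noisy payoffs). Every $\nu_e$ has positive variance.

**Assumption 2** (Uniqueness). The matrix $M=M(\nu)$ has a unique equilibrium $z^*=(x^*,y^*)$.

Assumption 2 holds on an open dense set of matrices [3]. Let $S^*$ be the support of $z^*$. Then $\Delta_a(M)>0$ for every $a\in S^*$, since otherwise some equilibrium would avoid $a$.

We use the following classical description of unique equilibria [3]. A proof is in Appendix A.

**Lemma 1** (Local structure). *If $G$ has a unique equilibrium, with support $S$, then so does every matrix sufficiently close to $G$. On the set of all such matrices, the equilibrium $z(G)$ is a vector of polynomials in $G$ divided by one polynomial that does not vanish there.*

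For a nonempty set $S$ of actions and $\rho\ge0$, define the set of alternative instances
$$\operatorname{Alt}_\rho(S)=\Big\{\lambda:\ \min_{a\in S}\Delta_a(M(\lambda))\le\rho\Big\}.$$
For $S\subseteq S^*$, the time needed to certify that all of $S$ is indispensable is
$$T(S)=\inf\Big\{\sum_e t_e:\ t\in(0,\infty)^d,\ \ \sum_e t_e\operatorname{KL}(\nu_e\|\lambda_e)\ge1\ \ \forall\lambda\in\operatorname{Alt}_0(S)\Big\}. \tag{3}$$
Our two characteristic times are
$$T^*=\min_\gamma\sum_{i,j}\gamma_{ij}\,T(\{i,j\}),\qquad T^\circ=T(S^*), \tag{4}$$
where $\gamma$ ranges over couplings of $x^*$ and $y^*$. Since $T$ is monotone in $S$, we have $T^*\le T^\circ$. When $n=1$, both equal the characteristic time of best-arm identification.

By (2), each $\lambda\in\operatorname{Alt}_0(S)$ moves some mean by at least $\frac12\min_{a\in S}\Delta_a(M)$. By Pinsker's inequality, $t_e=2/\min_{a\in S}\Delta_a(M)^2$ is then feasible in (3). Thus all these times are finite, and
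$$T^*\le 2d\sum_{a\in S^*}\frac{z_a^*}{\Delta_a(M)^2}. \tag{5}$$

**Example 1.** For $0<u\le1/8$, take Bernoulli payoffs with means
$$M_u=\begin{pmatrix}3/4&1/4\\ 1/2-u&1/2+u\\ 1/8&5/8\end{pmatrix}.$$
The unique equilibrium is $x^*=(4u,1,0)/(1+4u)$ and $y^*=(1/2,1/2)$. The first two rows have gaps $u$ and $1/16$, and the columns have gaps $1/8$ and $1/4$. Hence (5) gives $T^*=O(1/u)$. In contrast, the first row has gap zero in $M_0$, and each entry of $M_u$ has divergence at most $4u^2$ from the same entry of $M_0$. Therefore $T^\circ\ge1/(4u^2)$.

### 3.2 Overview of the learner

The learner first makes a cheap *draft* of its answer. It occasionally abstains, so that each action with substantial equilibrium probability is drafted slightly too rarely. A *repair* then removes excess probability and supplies what is missing.

The repair is too expensive to run every time. However, it leaves the draft unchanged whenever the drafted actions have substantial equilibrium probability. A *test* tries to certify this condition, and the learner skips the repair when the test succeeds.

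The learner has a *pure version*, which attains $T^*$, and a *mixed version*, which attains $T^\circ$. They differ in one line.

Both use a resolution $r\in\{1/10,1/11,\dots\}$, chosen in Section 3.6, and the parameters
$$\eta=r^3,\qquad \delta=\frac{\varepsilon}{28d},\qquad L=\log(1/\delta).$$
Let $[G]$ be a nearest point to $G$ in the grid $(r\mathbb Z\cap[0,1])^{m\times n}$. A grid point $c$ is *good* if $B(c,2r)\subset(0,1)^{m\times n}$ and all matrices in this box have unique equilibria with a common support $S(c)$. We then call $B(c,2r)$ a good box.

There are finitely many good boxes, and $z(\cdot)$ is continuous on each. We can therefore fix $\kappa,h\in(0,r/2]$, depending only on $r,m,n$, such that within each good box
$$z_a(G)\ge\kappa\ \ \text{for }a\in S(c),\qquad z(G')\le(1+\eta)z(G)\ \ \text{whenever }\|G-G'\|\le h. \tag{6}$$

### 3.3 Subroutine 1: Draft

The draft begins with a *pilot* of $n_0$ samples per entry. Let $\hat M_0$ be the matrix of averages of their bits. Let $\hat\nu_e$ be the empirical law of the samples of $e$, after rounding them down to multiples of $r$. The pair $(\hat M_0,\hat\nu)$ takes finitely many values.

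On an instance $\lambda$, call the pilot *accurate* if $\|\hat M_0-M(\lambda)\|\le h$ and $W(\hat\nu_e,\lambda_e)\le2r$ for all $e$. We fix $n_0=n_0(r,m,n)$ so that, on every instance, the pilot is accurate with probability at least $1-\eta\kappa$.

The pilot gives a conservative version of (3). Put
$$K_e(\lambda)=\inf\{\operatorname{KL}(\mu\|\lambda_e):\ W(\mu,\hat\nu_e)\le3r\},$$
$$\hat T(S)=\min\Big\{\sum_e t_e:\ t\in[r,\infty)^d,\ \ \sum_e t_eK_e(\lambda)\ge1\ \ \forall\lambda\in\operatorname{Alt}_r(S)\Big\}. \tag{7}$$
The feasible set is closed, so the minimum is attained unless that set is empty. In that case $\hat T(S)=\infty$.

> **Subroutine 1 (Draft).**
> 1. Collect the pilot. If $[\hat M_0]$ is not good, return $Z=0$.
> 2. With probability $3\eta$, return $Z=0$.
> 3. *Pure version:* choose a coupling of the two strategies in $z(\hat M_0)$ that minimizes the mean of $\min\{\hat T(\{i,j\}),1/r\}$. Draw $(i,j)$ from it and return that pair of pure strategies as $Z$.
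>
>    *Mixed version:* return $Z=z(\hat M_0)$.

In both versions, on an instance with mean matrix $G$, the expected draft is
$$p(G)=(1-3\eta)\,\mathbb E\big[z(\hat M_0)\,\mathbf 1\{[\hat M_0]\text{ is good}\}\big].$$
This is a known polynomial in $G$. Its row coordinates sum to less than one, and so do its column coordinates. Coupling the $dn_0$ bits under two mean matrices gives
$$\|p(G)-p(G')\|_1\le4dn_0\|G-G'\|. \tag{8}$$

**Lemma 2** (Domination). *Let $z$ be any equilibrium of any $G\in[0,1]^{m\times n}$. If $z_a\ge\kappa$, then $p_a(G)\le(1-\eta)z_a$.*

*Proof.* Suppose the pilot is accurate and $[\hat M_0]$ is good. Then $G$ and $\hat M_0$ lie in one good box. Hence $z=z(G)$, and $z(\hat M_0)\le(1+\eta)z$ by (6). Inaccurate pilots contribute at most $\eta\kappa$ to $p_a(G)$. Thus $p_a(G)\le(1-3\eta)(1+\eta)z_a+\eta\kappa\le(1-\eta)z_a$. ∎

### 3.4 Subroutine 2: Test

The test checks that fresh samples resemble the pilot. Its allocation is designed to rule out only those instances in which a drafted action has a small gap.

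> **Subroutine 2 (Test).** Let $S$ be the support of $Z$.
> 1. If $Z=0$ or $\hat T(S)>1/r$, reject.
> 2. Let $t$ attain (7). Take $\lceil t_eL\rceil$ fresh samples of each entry $e$.
> 3. Accept if, for every $e$, their empirical law is within $W$-distance $3r$ of $\hat\nu_e$. Otherwise reject.

### 3.5 Subroutine 3: Repair

Inside a good box, the missing probability $z(G)-p(G)$ can be sampled exactly, although $G$ is unknown. The following lemma is proved in Section 5.2.

**Lemma 3** (Exact sampling). *There is $H=H(r,m,n)<\infty$ with the following property. For each good $c$ there is a procedure that, whenever the mean matrix $G$ lies in $B(c,r)$, returns a row $i\in S(c)$ with probability proportional to $z_i(G)-p_i(G)$. It uses at most $H$ bits in expectation. The same holds for columns.*

Outside the good boxes, the repair estimates the matrix to accuracy $\xi=\delta/(10dn_0)$.

> **Subroutine 3 (Repair).** Write $Z=(X,Y)$. All bits below are fresh.
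> 1. Average $\lceil6L/r^2\rceil$ bits per entry to obtain $\hat M_1$. Let $c=[\hat M_1]$.
> 2. *Exact branch, if $c$ is good.* Set $s_a=\mathbf 1\{a\in S(c)\}$. Run the row procedure of Lemma 3, interrupting it if it needs more than $H/\delta$ bits. Let $R$ be the point mass at the returned row, or at an arbitrary row if it was interrupted.
> 3. *Plug-in branch, otherwise.* Average $\lceil L/\xi^2\rceil$ bits per entry to obtain $\hat M_2$. Let $\tilde z$ be an equilibrium of $\hat M_2$ and let $\tilde p=p(\hat M_2)$. Set $s_a=\min\{1,\tilde z_a/\tilde p_a\}$, with $s_a=1$ if $\tilde p_a=0$. Let $R$ be the distribution on rows proportional to $\tilde z_i-s_i\tilde p_i$.
> 4. Return the row strategy
> $$x_i^{\rm rep}=s_iX_i+\Big(1-\sum_k s_kX_k\Big)R_i \tag{9}$$
> and the column strategy $y^{\rm rep}$ formed in the same way.

### 3.6 Constructing the learner

> **Algorithm 1 (Draft-Test-Repair).** Run the draft and then the test. If the test accepts, output $\hat z=Z$. Otherwise, run the repair and output $\hat z=z^{\rm rep}=(x^{\rm rep},y^{\rm rep})$.

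We take $r$ to be the smallest resolution satisfying
$$\max\{n_0,\ H,\ r^{-2}\}\le\sqrt L. \tag{10}$$
Only finitely many resolutions satisfy (10), and each fixed resolution does so once $\varepsilon$ is small. Thus $r$ is defined for all $\varepsilon\le\varepsilon_0(m,n)$, and $r\to0$ as $\varepsilon\to0$. No parameter depends on the instance.

## 4 Main results

### 4.1 Optimality guarantee for the learner

**Theorem 1.** *For $\varepsilon\le\varepsilon_0(m,n)$, both versions of Algorithm 1 are $\varepsilon$-correct and always use $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ samples. If $\nu$ satisfies Assumptions 1 and 2, the pure version satisfies*
$$\limsup_{\varepsilon\to0}\frac{\mathbb E_\nu[\tau]}{\log(1/\varepsilon)}\le T^*.$$
*The mixed version satisfies the same bound with $T^\circ$, and its output converges to $z^*$ in probability.*

Both constants are optimal.

**Theorem 2.** *Let $\nu$ satisfy Assumptions 1 and 2. Every family of $\varepsilon$-correct learners satisfies*
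$$\liminf_{\varepsilon\to0}\frac{\mathbb E_\nu[\tau]}{\log(1/\varepsilon)}\ge T^*.$$
*If also $\hat z\to z^*$ in probability under $\nu$, the same bound holds with $T^\circ$.*

### 4.2 Discussion of the assumptions

**When uniqueness fails.** The worst-case bound in Theorem 1 is then tight up to logarithmic factors.

**Theorem 3.** *Suppose $\nu$ satisfies Assumption 1 and $M(\nu)$ has more than one equilibrium. There is $c_\nu>0$ such that, for all small $\varepsilon$, every $\varepsilon$-correct learner has $\mathbb E_\nu[\tau]\ge c_\nu/\varepsilon^2$.*

The analysis of [12] allows several equilibria. Theorem 3 shows that on such games, a rate faster than $1/\varepsilon^2$ requires a weaker guarantee than Definition 1. Examples are guarantees that use side information about the game, or that hold only below a game-dependent value of $\varepsilon$.

**When the game is not zero-sum.** Our analysis uses the convexity of the gap, which has no analogue in general-sum games. In those games, small bias cannot be guaranteed at all.

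**Proposition 1.** *Let $\varepsilon<1/128$. No learner stops almost surely, with expected strategies forming an $\varepsilon$-Nash equilibrium, on every $2\times2$ bimatrix game with Bernoulli payoffs.*

Theorem 3 and Proposition 1 are proved in Appendix B.

## 5 Analysis of the learner (Proof of Theorem 1)

### 5.1 Key lemmas and proof of the theorem

For the analysis, generate the samples for each step in advance, independently across steps. Then $\hat M_1$, $\hat M_2$ and $z^{\rm rep}$ are defined even on runs that do not compute them. The randomness of the repair is independent of the draft and the test.

The proof uses three lemmas. The first two hold on every instance $\lambda$.

**Lemma 4** (Repair removes the bias). $\operatorname{Gap}_{M(\lambda)}(\mathbb E_\lambda[z^{\rm rep}])\le8d\delta$.

**Lemma 5** (Skipping the repair is harmless). $\mathbb P_\lambda[\hat z\ne z^{\rm rep}]\le5d\delta$.

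**Lemma 6** (Cost of the test). *Under Assumptions 1 and 2, every nonempty $S\subseteq S^*$ satisfies $\hat T(S)\le T(S)+o(1)$ as $r\to0$, uniformly over pilots that are accurate for $\nu$.*

*Proof of Theorem 1.*

**Correctness.** Two pairs of strategies are at $\ell_1$ distance at most $4$. Lemmas 4 and 5 therefore give
$$\operatorname{Gap}_{M(\lambda)}(\mathbb E_\lambda[\hat z])\le8d\delta+20d\delta=\varepsilon .$$

**Worst-case cost.** Every run uses at most
$$dn_0+(L/r+d)+d\lceil6L/r^2\rceil+2H/\delta+d\lceil L/\xi^2\rceil$$
samples. By (10), this is $O(L^2/\delta^2)$.

**Expected cost of the draft and the test.** Let $\nu$ satisfy both assumptions. Assumption 1 places $M$ in $(0,1)^{m\times n}$. By Lemma 1, for small $r$ every grid point within $r$ of $M$ is good, with support $S^*$.

The draft uses $dn_0=o(L)$ samples. The test uses at most $d+L\min\{\hat T(S),1/r\}$ samples. Inaccurate pilots contribute at most $\eta L/r=o(L)$ to the expectation of the last term.

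Now condition on an accurate pilot. Then $[\hat M_0]$ is good, and (6) gives
$$z^*/(1+\eta)\le z(\hat M_0)\le(1+\eta)z^*. \tag{11}$$
In the mixed version, Lemma 6 bounds the cost of the test by $(T^\circ+o(1))L$.

For the pure version, let $\gamma^*$ attain (4). By (11), $\gamma^*/(1+\eta)$ can be completed to a coupling of the strategies in $z(\hat M_0)$ by adding mass at most $\eta$. The coupling chosen by the draft is at least as cheap as this one. The expected cost of the test is thus at most
$$d+L\Big(\sum_{i,j}\gamma^*_{ij}\hat T(\{i,j\})+\frac\eta r\Big)\le(T^*+o(1))L .$$

**Expected cost of the repair.** For small $r$, an accurate pilot has $\hat T(S)\le1/r$ for all nonempty $S\subseteq S^*$. A nonzero draft is then accepted whenever each fresh empirical law is within $r$ of $\nu_e$. Each entry receives at least $rL$ samples, and $L\ge r^{-4}$. Hence, for small $r$,
$$\mathbb P_\nu[\text{the test rejects}]\le\eta\kappa+3\eta+2d\exp(-2/r)\le5r^3. \tag{12}$$
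The first step of the repair therefore contributes at most $5r^3d\lceil6L/r^2\rceil=o(L)$.

By Hoeffding's inequality, $\|\hat M_1-M\|\le r/2$ except with probability $2d\delta^3$. On this event the exact branch is taken and $M\in B(c,r)$, so the two procedures use at most $2H$ bits in expectation. The complementary event contributes $2d\delta^3\cdot O(L^2/\delta^2)=o(1)$.

Since $H\le\sqrt L$ and $L/\log(1/\varepsilon)\to1$, both sample bounds follow. Convergence of the mixed version follows from (11) and (12). ∎

### 5.2 Proof of Lemma 3

We use the following theorem of Huber [10]. Given $C>1$ and $b\in(0,1)$, there is an algorithm that turns flips of a $q$-coin into one exact $Cq$-coin, for every unknown $q$ with $Cq\le1-b$. It uses at most $9.5\,C/b$ flips in expectation.

**Rescaling the box.** Fix a good $c$ and an entry $e$, and let $l=c_e-2r$. Then $l>0$ and $1-l>4r$. For $G\in B(c,r)$, we have $G_e-l\in[r,3r]$.

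Apply Huber's algorithm to complemented bits, with $C=1/(1-l)$ and $b=r$. Complementing its output gives a coin with probability $(G_e-l)/(1-l)$. Apply the algorithm to this coin, with $C=(1-l)/(4r)$ and $b=1/4$. The result is a coin with probability
$$w_e=\frac{G_e-c_e+2r}{4r}.$$
Its expected cost is bounded uniformly over $G\in B(c,r)$. The affine map $G\mapsto w$ sends $B(c,2r)$ onto $[0,1]^d$.

**Positive polynomials.** By Lemma 1, $z_i(G)=N_i(G)/D(G)$ on $B(c,2r)$, for polynomials $N_i$ and $D$. The box is connected, so we may take $D>0$ on it. For rows $i\in S(c)$, define
$$F_i(w)=N_i(G)-D(G)\,p_i(G).$$
These are polynomials in $w$. By (6) and Lemma 2, they are strictly positive on $[0,1]^d$.

**Positive unbiased estimators.** Flip each $w_e$-coin $k$ times, with $k$ larger than the degrees of the $F_i$. Let $V_e$ be the number of heads. In each monomial of $F_i$, replace $w_e^j$ by
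$$\frac{V_e(V_e-1)\cdots(V_e-j+1)}{k(k-1)\cdots(k-j+1)} .$$
The resulting statistic $f_i(V)$ has mean $F_i(w)$. It differs from $F_i(V/k)$ by $O(1/k)$, uniformly in $V$. For a sufficiently large fixed $k$, all values of all $f_i$ are therefore positive.

**Rejection.** Let $A=\max_V\sum_if_i(V)$. Draw $V$, return $i$ with probability $f_i(V)/A$, and otherwise start again. The returned row has probability proportional to $F_i(w)$, and hence to $z_i(G)-p_i(G)$.

Each attempt succeeds with probability at least $\min_V\sum_if_i(V)/A>0$, so the expected cost is uniformly bounded. Let $H$ be the largest such bound over the two players and the finitely many good points. ∎

### 5.3 Proof of Lemma 4

Write $G=M(\lambda)$, $p=p(G)$, and
$$\mathcal E=\{\|\hat M_1-G\|\le r/2,\ \ \|\hat M_2-G\|\le\xi\}.$$
Hoeffding's inequality gives
$$\mathbb P_\lambda[\mathcal E^c]\le2d\delta^3+2d\delta^2\le4d\delta. \tag{13}$$
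Condition on $(\hat M_1,\hat M_2)$. The draft is independent of these matrices and of $R$. By (9), the conditional mean of the row strategy is
$$\bar x_i=s_ip_i+\Big(1-\sum_ks_kp_k\Big)\bar R_i, \tag{14}$$
where $k$ ranges over rows and $\bar R$ is the conditional mean of $R$. We show that on $\mathcal E$, the conditional mean $\bar z$ of $z^{\rm rep}$ has gap at most $4\delta$.

**Exact branch.** Here $G\in B(c,r)$. Without interruption, Lemma 3 gives
$$\bar R_i=\frac{z_i(G)-s_ip_i}{1-\sum_ks_kp_k},$$
so (14) equals $z_i(G)$. By Markov's inequality, an interruption has probability at most $\delta$. It therefore moves $\bar x$ by at most $2\delta$ in $\ell_1$. The same holds for columns, so $\operatorname{Gap}_G(\bar z)\le4\delta$.

**Plug-in branch.** With $\tilde p$ in place of $p$, the right side of (14) equals $\tilde z_i$. Together with the column analogue and (8), this yields
$$\|\bar z-\tilde z\|_1\le2\|p-\tilde p\|_1\le8dn_0\xi .$$
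Also $\operatorname{Gap}_G(\tilde z)\le2\xi$. Hence $\operatorname{Gap}_G(\bar z)\le10dn_0\xi=\delta$.

By convexity and (13), the gap of $\mathbb E_\lambda[z^{\rm rep}]$ is at most $4\delta+4d\delta\le8d\delta$. ∎

### 5.4 Proof of Lemma 5

**False acceptance is rare.** Condition on the pilot and on a nonzero draft with support $S$. Suppose the test takes $k_e\ge t_eL$ samples of entry $e$, and let $A_e$ be the event that this entry passes. We use Csiszár's argument [5] to show that
$$\mathbb P_\lambda[A_e]\le\exp(-k_eK_e(\lambda)). \tag{15}$$

Assume the probability is positive, and let $Q$ be the joint law of the $k_e$ samples given $A_e$. All marginals of $Q$ equal the conditional expectation $\mu$ of the empirical law. Since $W(\cdot,\hat\nu_e)$ is a supremum of affine functionals, $W(\mu,\hat\nu_e)\le3r$. Relative entropy with respect to a product measure is superadditive, so
$$\log\frac1{\mathbb P_\lambda[A_e]}=\operatorname{KL}(Q\|\lambda_e^{\otimes k_e})\ge k_e\operatorname{KL}(\mu\|\lambda_e)\ge k_eK_e(\lambda).$$
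This proves (15).

Multiplying over entries and using (7), the test accepts with probability at most $\delta$ when $\lambda\in\operatorname{Alt}_r(S)$. Averaging over the pilot and the draft gives
$$\mathbb P_\lambda[\text{the test accepts and }\lambda\in\operatorname{Alt}_r(S)]\le\delta. \tag{16}$$

**Otherwise the repair keeps the draft.** Suppose the test accepts, $\lambda\notin\operatorname{Alt}_r(S)$, and $\mathcal E$ holds. Then $\Delta_a(G)>r$ for every $a\in S$.

In the exact branch, (2) gives $z_a(G)>0$. Thus $a\in S(c)$ and $s_a=1$.

In the plug-in branch, (10) implies $\delta\le r$, and hence $\xi\le r/4$. By (2),
$$\tilde z_a\ge\Delta_a(\hat M_2)\ge r-2\xi\ge\kappa .$$
Lemma 2, applied to $\hat M_2$, gives $\tilde p_a\le\tilde z_a$. Again $s_a=1$.

In both cases (9) gives $z^{\rm rep}=Z=\hat z$. When the test rejects, $\hat z=z^{\rm rep}$ by definition. The lemma now follows from (13) and (16). ∎

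### 5.5 Proof of Lemma 6

Let $t$ be feasible in (3), and let $\beta>0$. It suffices to show that $(1+\beta)t$ is feasible in (7) for all small $r$ and all accurate pilots. Its coordinates exceed $r$ when $r$ is small.

Suppose the remaining constraint fails along a sequence $r_k\to0$. Then there are instances $\lambda^k\in\operatorname{Alt}_{r_k}(S)$ and laws $\mu_e^k$ such that
$$W(\mu_e^k,\nu_e)\le5r_k,\qquad \sum_et_e\operatorname{KL}(\mu_e^k\|\lambda_e^k)<\frac1{1+\beta}.$$
The laws on $\mathcal X$ form a weakly compact set, so a subsequence of $\lambda^k$ converges to an instance $\lambda$. The means converge as well, and (2) gives $\lambda\in\operatorname{Alt}_0(S)$.

Relative entropy is jointly lower semicontinuous under weak convergence [21]. Therefore $\sum_et_e\operatorname{KL}(\nu_e\|\lambda_e)\le1/(1+\beta)$, which contradicts the feasibility of $t$. ∎

## 6 Proof of the lower bound (Theorem 2)

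The proof has two parts. We first show that almost every run that puts substantial mass on each action of $S$ must pay for certifying $S$. We then average this cost over the outputs, whose marginal frequencies are fixed by correctness. Write $\ell=\log(1/\varepsilon)$.

**Lemma 7.** *Fix a nonempty $S\subseteq S^*$ and constants $b>0$ and $\beta\in(0,1)$. For any family of $\varepsilon$-correct learners,*
$$\mathbb P_\nu\Big[\min_{a\in S}\hat z_a\ge b,\ \ \tau<(1-\beta)T(S)\,\ell\Big]\longrightarrow0\qquad\text{as }\varepsilon\to0 .$$

*Proof.* Call this event $F$. It is empty if $T(S)=0$, so assume $T(S)>0$. Let
$$\mathcal C=\Big\{t\in[0,\infty)^d:\ \sum_et_e\le(1-\beta)T(S)\Big\}.$$

**An alternative for each allocation.** Fix $t\in\mathcal C$. Divide $t$ by $1-\beta/2$ and add a small positive constant to each coordinate. The resulting vector has sum less than $T(S)$, so it is infeasible in (3). Hence some $\lambda\in\operatorname{Alt}_0(S)$ has all divergences $\operatorname{KL}(\nu_e\|\lambda_e)$ finite and satisfies
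$$\sum_et_e\operatorname{KL}(\nu_e\|\lambda_e)<1-\beta/2. \tag{17}$$
By Assumption 1 and the finiteness of these divergences, all means of $\lambda$ lie in $(0,1)$.

Let $a\in S$ have gap zero under $\lambda$, and suppose it is a row. Replace each law $\lambda_e$ in this row by $(1-\theta)\lambda_e$ plus mass $\theta$ at $0$, and call the new instance $\lambda'$. Each divergence grows by at most $-\log(1-\theta)$, so (17) holds for $\lambda'$ when $\theta$ is small.

Every mean in row $a$ drops by at least some $\sigma>0$. The value does not change, because it is attained without row $a$. By (1),
$$\operatorname{Gap}_{M(\lambda')}(z)\ge\sigma z_a\qquad\text{for all }z .$$
If $a$ is a column, placing the mass at $1$ gives the same conclusion. Correctness and Markov's inequality now yield
$$\mathbb P_{\lambda'}[F]\le\frac{\varepsilon}{\sigma b}. \tag{18}$$

For fixed $\lambda'$, condition (17) is open in $t$. Since $\mathcal C$ is compact, finitely many such instances $\lambda'$ serve all $t\in\mathcal C$. This finite family does not depend on $\varepsilon$.

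**Change of measure.** Let $\tau_e$ be the number of samples taken from entry $e$. On $F$, the vector $(\tau_e/\ell)_e$ lies in $\mathcal C$. Thus $F$ is the union, over the finite family, of the events
$$F_{\lambda'}=F\cap\Big\{\sum_e\tau_e\operatorname{KL}(\nu_e\|\lambda_e')<(1-\beta/2)\ell\Big\}.$$

Fix $\lambda'$. Let $\Lambda_e(k)$ be the sum of $\log(d\nu_e/d\lambda'_e)$ over the first $k$ samples of $e$. The summands are integrable under $\nu$, so the strong law of large numbers gives
$$\frac1\ell\max_{k\le T(S)\ell}\big|\Lambda_e(k)-k\operatorname{KL}(\nu_e\|\lambda'_e)\big|\to0\quad\text{in probability}.$$
Outside an event of vanishing $\nu$-probability, the log-likelihood ratio $\sum_e\Lambda_e(\tau_e)$ is therefore at most $(1-\beta/4)\ell$ on $F_{\lambda'}$. Changing measure and applying (18),
$$\mathbb P_\nu[F_{\lambda'}]\le\exp\big((1-\beta/4)\ell\big)\,\mathbb P_{\lambda'}[F]+o(1)\le\frac{\varepsilon^{\beta/4}}{\sigma b}+o(1).$$
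Summing over the finite family proves the lemma. ∎

*Proof of Theorem 2.* Modify the learner so that it draws a row from $\hat x$ and a column from $\hat y$ and outputs this pure pair. This changes neither $\tau$ nor the expected output. Let $\gamma^\varepsilon$ be the law of the pair under $\nu$.

Apply Lemma 7 with $S=\{i,j\}$ and $b=1$, for each row $i$ and column $j$ in $S^*$. This gives
$$\frac{\mathbb E_\nu[\tau]}{\ell}\ge(1-\beta)\sum_{i,j\in S^*}\gamma^\varepsilon_{ij}\,T(\{i,j\})-o(1).$$
The marginals of $\gamma^\varepsilon$ have gap at most $\varepsilon$. By uniqueness, every limit point of $\gamma^\varepsilon$ is a coupling of $x^*$ and $y^*$. The limit inferior is thus at least $(1-\beta)T^*$. Letting $\beta\to0$ proves the first claim.

If $\hat z\to z^*$ in probability, apply Lemma 7 to the unmodified learner, with $S=S^*$ and $b=\frac12\min_{a\in S^*}z^*_a$. Then $\tau\ge(1-\beta)T^\circ\ell$ with probability tending to one, which proves the second claim. ∎

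## 7 Conclusion

We have determined the instance-dependent sample complexity of low-bias equilibrium learning in zero-sum games with bounded noisy payoffs. It is $(T^*+o(1))\log(1/\varepsilon)$ when the equilibrium is unique and $\tilde\Theta(1/\varepsilon^2)$ otherwise. To first order, the optimal learner pays only for certifying the actions it outputs. Making their frequencies correct is a lower-order cost.

It remains open whether a polynomial-time learner can attain $T^*$, and how large the optimal second-order term is.

## Appendix A. Proof of Lemma 1

Let $(x,y)$ be the unique equilibrium of $G$, with supports $I,J$ and value $v$. Every solvable linear program has a strictly complementary primal-dual solution [9]. Hence rows outside $I$ earn strictly less than $v$ against $y$, and columns outside $J$ pay strictly more than $v$ against $x$. Consider
$$\Gamma=\begin{pmatrix}G_{IJ}&-\mathbf 1\\ \mathbf 1^\top&0\end{pmatrix}.$$

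Suppose $G_{IJ}w=s\mathbf 1$ and $\mathbf 1^\top w=0$. Multiplying by $x_I^\top$ gives $s=0$. Then $y+\theta w$ is optimal for small $\theta$, so uniqueness forces $w=0$. Thus $\Gamma$ has independent columns. The symmetric argument shows that it has independent rows, so it is square and invertible.

Cramer's rule now expresses $x$ and $y$ as polynomials in $G$ divided by $\det\Gamma$. These formulas depend only on $I$ and $J$.

For a nearby matrix, the same formulas give positive weights on $I$ and $J$ and preserve the strict inequalities. They therefore give an equilibrium. By complementary slackness, any other equilibrium is supported in $I\cup J$ and solves the same invertible systems, so it is the same one. ∎

## Appendix B. Proofs for Section 4.2

### B.1 Proof of Theorem 3

By symmetry, assume that the row player has several optimal strategies. Choose a row $a$ whose probability varies among them. Let $u_-$ and $u_+$ be its smallest and largest values, and put $g=u_+-u_->0$ and $\sigma=4\varepsilon/g$.

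Define instances $\lambda^\pm$ by changing each entry $e$ of row $a$ according to
$$\frac{d\lambda^\pm_e}{d\nu_e}(u)=1\pm\frac{\sigma\,(u-M_e)}{\operatorname{Var}(\nu_e)} .$$
For small $\varepsilon$, these densities lie in $[1/2,3/2]$. They shift each mean in the row by exactly $\pm\sigma$. Since $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$,
$$\operatorname{KL}(\nu_e\|\lambda^\pm_e)\le\sigma^2/V_{\min},\qquad V_{\min}=\min_e\operatorname{Var}(\nu_e).$$

Under $\lambda^\pm$, the payoff guaranteed by a strategy $x$ changes by exactly $\pm\sigma x_a$. The two games therefore have values at least $v(M)+\sigma u_+$ and $v(M)-\sigma u_-$, respectively. By (1) and correctness,
$$\mathbb E_{\lambda^+}[\hat x_a]\ge u_+-g/4,\qquad \mathbb E_{\lambda^-}[\hat x_a]\le u_-+g/4 .$$
One of these expectations differs from $\mathbb E_\nu[\hat x_a]$ by at least $g/4$.

If $\mathbb E_\nu[\tau]$ is finite, the divergence between the laws of the run equals $\sum_e\mathbb E_\nu[\tau_e]\operatorname{KL}(\nu_e\|\lambda^\pm_e)$ [13]. Pinsker's inequality then gives $\mathbb E_\nu[\tau]\,\sigma^2/V_{\min}\ge g^2/8$. That is,
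$$\mathbb E_\nu[\tau]\ge\frac{V_{\min}\,g^4}{128\,\varepsilon^2}. \qquad ∎$$

### B.2 Proof of Proposition 1

For $\theta\in[-1/2,3/2]$, consider the following symmetric game. The second action has mean payoff $1/2$. The first has mean payoff $1/2+(1-\theta)/4$ against the first action and $1/2-\theta/4$ against the second.

Suppose a learner as in the statement exists. Let $q_1(\theta)$ and $q_2(\theta)$ be the expected probabilities that it assigns to the players' first actions.

These functions are continuous. Indeed, the contribution of runs with $\tau\le k$ is a polynomial in $\theta$, and $\mathbb P_\theta[\tau>k]\to0$ uniformly by Dini's theorem.

The $\varepsilon$-Nash conditions are
$$(1-q_1)(q_2-\theta)^++q_1(\theta-q_2)^+\le4\varepsilon$$
and the same inequality with the players exchanged. They give $q_1(-1/2)>3/4$ and $q_1(3/2)<1/4$. By continuity, there are $\theta_1<\theta_2$ with $q_1(\theta_1)=3/4$ and $q_1(\theta_2)=1/4$.

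At either point, the first player's condition gives $|q_2-\theta|\le16\varepsilon$. The second player's condition then excludes two cases:

- If $\theta\le q_1-1/8$, then $q_2\ge1-32\varepsilon$. This gives $\theta\ge1-48\varepsilon>5/8$, a contradiction.
- If $\theta\ge q_1+1/8$, then $q_2\le32\varepsilon$. This gives $\theta\le48\varepsilon<3/8$, a contradiction.

Thus $|\theta-q_1|<1/8$ at both points. It follows that $\theta_1>5/8$ and $\theta_2<3/8$, contradicting $\theta_1<\theta_2$. ∎
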